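# The worst-case price of reversible routing in StochaLM: $D^4$ versus $D^2$ on ill-conditioned problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** StochaLM, the token-based method of Almeida and Xavier, leaves the route of the token to its user. We determine how much this choice can achieve in the worst case, on every connected network, for ill-conditioned problems with smooth local costs. Let the network have $n$ agents and diameter $D$, and let $C$ be a large absolute constant. We allow any route whose expected wait for each agent is at most $H$, where $H\ge CnD^2$. We take an accuracy $\varepsilon\le 1/32$ and a condition number $\kappa\ge C(H/\varepsilon)^{18}$. The best allowed route, even if tailored to the problem, needs $\Theta(\kappa D^2\log(1/\varepsilon))$ rounds to reduce the expected dual gap by a factor $\varepsilon$. The best allowed reversible Markov chain needs $\Theta(\kappa D^4\log(1/\varepsilon))$ rounds. A single problem gives both lower bounds. It has strongly convex quadratic local costs, a specially built smooth regularizer, and dimension polynomial in $\kappa$.

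## 1. Introduction

In a token-based method, one message travels through a network, and only the agent holding it computes. The speed of such a method depends on the route of the message. It is therefore natural to ask which route is best, and how much is lost by using a random walk.

Take $n\ge2$ agents on a connected undirected graph of diameter $D$. They wish to find the minimizer $x^*$ of

$$F(x)=f_0(x)+\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^p, \tag{1}$$

where $f_i$ is the convex private cost of agent $i$ and $f_0$ is a shared, $\mu$-strongly convex regularizer. If $\nabla f_i$ is $L_i$-Lipschitz, we call $\kappa=\sum_{i=1}^n L_i/\mu$ the condition number.

Almeida and Xavier [1] proposed StochaLM for problem (1). Their token follows a Markov chain, and they prove almost sure convergence on complete graphs. Their experiments use an incomplete graph and the reversible chain of [2], which agents can set up locally. We study the limits of any extension of their guarantees to such networks.

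**Original contributions.** Our lower bounds concern routes with expected waiting times at most $H$, and condition numbers above a fixed power of $H/\varepsilon$. In this regime, and for $H\ge CnD^2$, we find the worst-case number of rounds on every network, up to absolute constants (Theorem 4.6):

| Routes available | Rounds needed by the best one |
|---|---|
| All routes, including adaptive ones | $\Theta(\kappa D^2\log(1/\varepsilon))$ |
| Reversible Markov chains | $\Theta(\kappa D^4\log(1/\varepsilon))$ |

A token can cross the network in $D$ rounds, while a reversible walk needs about $D^2$ rounds per crossing in the long run. StochaLM pays the *square* of this travel time. Three consequences follow, in the same regime.

- On a ring, the worst-case complexity under the lazy random walk is quadratic in the mixing time, even when all the $L_i$ are comparable.
- On a path, no choice of transition probabilities improves on $\kappa n^4\log(1/\varepsilon)$. A token that remembers its direction achieves $\kappa n^2\log(1/\varepsilon)$.
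- On our hard problem, omitting most of the updates along a suitable reversible chain saves a factor of order $D^2$.

The lower bounds are the main contribution. We first design a scalar process that follows the token while moving very slowly. We then build a regularizer that forces StochaLM to reproduce this process.

**Document structure.** Section 2 recalls the method and Section 3 discusses earlier work. Section 4 contains the theorems and their proofs. Section 5 gives examples, and Section 6 concludes.

## 2. Algorithm

We recall StochaLM from [1], for differentiable local costs.

### 2.1. Centralized StochaLM

Agent $i$ keeps an anchor $x_i^{(t)}$, initially a minimizer of $f_i$. Let $\hat f_i^{(t)}$ be the tangent plane of $f_i$ at this anchor. In round $t$, an agent $j(t)$ computes

$$x^{(t)}=\arg\min_x\Big\{f_0(x)+f_{j(t)}(x)+\sum_{i\ne j(t)}\hat f_i^{(t-1)}(x)\Big\} \tag{2}$$

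and moves its anchor to $x^{(t)}$. The other anchors stay fixed. If $j(t)=j(t-1)$, the round changes nothing.

### 2.2. Distributed StochaLM

The token carries the sum of the gradients at the anchors, which lets its holder solve (2). A *route* is a random sequence $j(1),j(2),\dots$ in which consecutive agents are equal or adjacent. We write $\mathcal F_t$ for the sigma-algebra generated by $j(1),\dots,j(t)$. The law of a route may depend on the problem, so rules that inspect the iterates are included.

A *reversible chain* is a route given by an irreducible transition matrix $P$ whose stationary distribution satisfies $\pi_iP_{ik}=\pi_kP_{ki}$. Both $\pi$ and the starting agent are arbitrary.

### 2.3. Dual perspective

The model $M^{(t)}=f_0+\sum_i\hat f_i^{(t)}$ lies below $F$. By the optimality condition of (2), its minimizer is $x^{(t)}$. We let $x^{(0)}$ be the minimizer of $M^{(0)}$. The minimum of the model is the dual objective, on which StochaLM performs exact block ascent. We measure progress by the dual gap

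$$\Delta^{(t)}=F(x^*)-M^{(t)}(x^{(t)})\ \ge\ \tfrac{\mu}{2}\|x^{(t)}-x^*\|^2 .$$

## 3. Related work

### 3.1. Centralized dual coordinate ascent

Tseng [3] proved convergence of dual block ascent for essentially cyclic orders. Shalev-Shwartz and Zhang [4] obtained a linear rate, with complexity proportional to $n+\kappa$, for independent sampling and equally smooth losses.

The closest lower bound is that of Sun and Ye [5] for cyclic coordinate descent. Their matrix is, up to scaling, the dual Hessian of a scalar quadratic instance of (1). Their bound then reads $\Omega(\kappa n^2\log(1/\varepsilon))$ rounds. It concerns a fixed cyclic order. Ours covers random and adaptive routes on every network, and reaches $\kappa n^4\log(1/\varepsilon)$ for reversible chains on a ring.

Sun, Sun, Xu and Yin [6] analyze block gradient steps along a Markov chain, including a dual version run by a token. The constants in their upper bounds contain the square of a mixing time. We know of no earlier proof that such a square is necessary for dual coordinate ascent along a reversible chain.

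Prescribing iterates first and fitting a function to them afterwards is the approach of performance estimation [7, 8]. We use the interpolation theorem of Taylor, Hendrickx and Glineur [8]. Dragomir et al. [9] used an adversarial kernel to prove lower bounds for Bregman methods. In our setting, one regularizer must fit a whole tree of possible routes.

### 3.2. Distributed optimization

Even [10] proves a lower bound for gradient-based token methods that is linear in the hitting time and in the square root of the condition number of the sum. Our bounds are specific to StochaLM and are linear in $\kappa$. Hendrikx [11] handles general graphs by letting the token mix between updates, a device we borrow in Section 5. Powell and Lyu [12] prove upper bounds for surrogate methods under a recurrence condition, which we adopt.

It is well known that nonreversible walks can replace $D^2$ by $D$ in mixing and averaging [13, 14]. The tree weights in Theorem 4.2 follow an idea of Olesker-Taylor and Zanetti [15]. The forward and backward martingales in Theorem 4.3 are due to Lyons and Zheng [16], in the discrete form used in [17].

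## 4. Convergence results

We work under two assumptions.

**Assumption 1.** The function $f_0$ is proper, closed and $1$-strongly convex. For $i\ge1$, the function $f_i$ is convex, attains its minimum, and has an $L_i$-Lipschitz gradient, with $L_i>0$.

Scaling all the costs leaves the iterates unchanged, so taking $\mu=1$ loses nothing. Thus $\kappa=\sum_iL_i$.

**Assumption 2.** For a given $H\ge n$, every $t\ge1$ and every agent $i$,

$$\mathbb E\big[\min\{r\ge0: j(t+r)=i\}\mid\mathcal F_t\big]\le H .$$

Every irreducible Markov chain and every essentially cyclic route satisfies this for some $H$.

We start with the upper bounds. Define the probability vector $\rho_i=\frac12(1/n+L_i/\kappa)$.

**Theorem 4.1.** *Let Assumption 1 hold, let $\tau\ge1$ be an integer, and let $a>0$. Suppose that for every $t\in\{0,\tau,2\tau,\dots\}$ there is a random agent $I\in\{j(t+1),\dots,j(t+\tau)\}$ with $\Pr(I=i\mid\mathcal F_t)\ge a\rho_i$ for all $i$. Then, for these $t$,*

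$$\mathbb E\big[\Delta^{(t+\tau)}\mid\mathcal F_t\big]\le\Big(1-\frac{a}{2(n+\tau\kappa)}\Big)\Delta^{(t)} .$$

*Proof.* We sharpen the monotonicity argument of [1, Theorem 4.1]. If $k=j(r)$, strong convexity of $M^{(r-1)}$ gives

$$\Delta^{(r-1)}-\Delta^{(r)}\ge\tfrac12\|x^{(r)}-x^{(r-1)}\|^2+\big(f_k-\hat f_k^{(r-1)}\big)(x^{(r)}).$$

Put $\phi_i=f_i-\hat f_i^{(t)}\ge0$. Suppose the first visit to $i$ after round $t$ occurs in round $r\le t+\tau$. Summing the last inequality and applying Cauchy–Schwarz,

$$\Delta^{(t)}-\Delta^{(t+\tau)}\ge\tfrac1{2\tau}\|x^{(r)}-x^{(t)}\|^2+\phi_i(x^{(r)}).$$

A nonnegative function with $L_i$-Lipschitz gradient satisfies $\|\nabla\phi_i\|^2\le2L_i\phi_i$. Hence

$$\phi_i(x^{(t)})\le\Big(\sqrt{\phi_i(x^{(r)})}+\sqrt{L_i/2}\,\|x^{(r)}-x^{(t)}\|\Big)^2\le(1+\tau L_i)\big(\Delta^{(t)}-\Delta^{(t+\tau)}\big).$$

Set $i=I$, divide by $1+\tau L_I$, and take conditional expectations. The result follows from $1+\tau L_i\le2(n+\tau\kappa)\rho_i$ and

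$$\sum_i\phi_i(x^{(t)})=F(x^{(t)})-M^{(t)}(x^{(t)})\ge\Delta^{(t)}. \qquad\square$$

**Theorem 4.2.** *Let Assumption 1 hold and let $\varepsilon\in(0,1/2]$. On every connected network, $\mathbb E\Delta^{(t)}\le\varepsilon\Delta^{(0)}$ is achieved*

*(a) by some route, in $O((nD+\kappa D^2)\log(1/\varepsilon))$ rounds;*

*(b) by some reversible chain, in $O((nD^2+\kappa D^4)\log(1/\varepsilon))$ rounds.*

*Both routes depend only on the network and the $L_i$, and satisfy Assumption 2 with $H=O(nD^2)$.*

*Proof.* (a) Every $D$ rounds, draw $I$ from $\rho$, send the token to $I$ along a shortest path, and let it wait there. Theorem 4.1 applies with $\tau=D$ and $a=1$.

(b) Take a breadth-first spanning tree with root $o$, and let $S_v$ be the subtree rooted at $v$. Give the edge from $v$ to its parent the weight $\rho(S_v)$, and give agent $i$ a loop of weight $D\rho_i$. The token chooses its next step with probabilities proportional to the weights.

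Each agent contributes to the weights of at most $D$ tree edges. The weighted degrees in $S_v$ therefore sum to at most $3D\rho(S_v)$. Taking $v=o$ gives $\pi_i\ge\rho_i/3$. The mean passage time from $v$ to its parent is this degree sum divided by $\rho(S_v)$, so it is at most $3D$. The mean time to reach $o$ is thus at most $3D^2$.

By continuity, we may give all other edges a small positive weight and keep $\pi_i\ge\rho_i/4$ and a mean time to $o$ of at most $4D^2$. Put $t_0=8D^2$. From any start, the token reaches $o$ within $t_0$ steps with probability at least $1/2$.

Starting at $o$ maximizes the expected number of visits to $o$. Comparison with a stationary start gives $\sum_{0\le r<t_0}P^r_{oo}\ge t_0\pi_o$. The strong Markov property, reversibility, and the strong Markov property again give, in turn,

$$\sum_{0\le r<2t_0}P^r_{io}\ge\frac{t_0\pi_o}2,\qquad\sum_{0\le r<2t_0}P^r_{oi}\ge\frac{t_0\pi_i}2,\qquad\sum_{0\le r<3t_0}P^r_{ki}\ge\frac{t_0\pi_i}4$$

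for all $i,k$. Let $I$ be the holder of the token in a uniformly chosen round of a block of $\tau=3t_0$ rounds. Theorem 4.1 applies with $a=1/48$.

In both cases, each block visits a given agent with conditional probability at least $a/(2n)$. So Assumption 2 holds with $H=\tau(1+2n/a)$. $\square$

We turn to the lower bounds. Fix two sets $A$ and $B$ of $m\ge1$ agents each, at graph distance $d\ge1$. Let $\chi_i$ equal $-1$ on $A$, $+1$ on $B$, and $0$ elsewhere.

We want a process that equals $\chi_{j(t)}$ whenever the token is in $A\cup B$. Interpolating according to the current position gives squared increments of order $d^{-2}$. The next theorem uses the history of the token to reduce this to $d^{-4}$.

**Theorem 4.3.** *There is a deterministic rule $X_t=X(j(1),\dots,j(t))\in[-1,1]$, depending only on the network, $A$ and $B$, with the following properties.*

*(a) Along every route, $X_t=\chi_{j(t)}$ when $j(t)\in A\cup B$, and $|X_t-X_{t-1}|\le4/d$ for $t\ge2$.*

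*(b) For an absolute constant $C_1$, every $N$, and every reversible chain satisfying Assumption 2,*

$$\mathbb E\sum_{t=2}^N(X_t-X_{t-1})^2\le\frac{C_1N}{d^4}+4(H+d^2).$$

*Proof.* Let $\xi(i)=\min\{\operatorname{dist}(i,A),d\}$ and $\xi_t=\xi(j(t))$, with $\xi_t=\xi_1$ for $t\le0$. Put $K=\lfloor\log_2d^2\rfloor$. For $0\le k\le K$, define moving averages and widths

$$\xi^k_t=2^{-k}\sum_{r=0}^{2^k-1}\xi_{t-r},\qquad b_k=\frac d4\big(1-2^{-(K-k)/4}\big).$$

Set $Y^K_t=\xi^K_t$. For $k=K-1,\dots,0$, let $Y^k_t$ be the projection of $Y^{k+1}_t$ onto $[\xi^k_t-b_k,\xi^k_t+b_k]$. Finally, let $X_t$ be the projection of $4Y^0_t/d-2$ onto $[-1,1]$.

Since $|Y^0_t-\xi_t|\le d/4$, the value of $X_t$ on $A\cup B$ is as required. Write $\partial Y_t=Y_t-Y_{t-1}$ for the increments of any sequence. The number $Y^k_t$ is the median of $Y^{k+1}_t$ and $\xi^k_t\pm b_k$, so

$$|\partial Y^k_t|\le\max\{|\partial Y^{k+1}_t|,|\partial\xi^k_t|\}.$$

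As $|\partial\xi^k_t|\le1$, this proves (a).

Let $E_k$ be the event that the $k$-th projection moves its argument at time $t$ or $t-1$. Outside $E_k$ we have $\partial Y^k_t=\partial Y^{k+1}_t$. Therefore

$$|\partial Y^0_t|^2\le|\partial\xi^K_t|^2+\sum_{k<K}\mathbf 1_{E_k}|\partial\xi^k_t|^2. \tag{3}$$

Suppose first that the chain is stationary. Let $h=P\xi-\xi$, so that $|h|\le1$, and put

$$U=\sum_{u=t}^{t+r-1}\big(\xi_{u+1}-\xi_u-h(j(u))\big),\qquad U'=\sum_{u=t}^{t+r-1}\big(\xi_u-\xi_{u+1}-h(j(u+1))\big).$$

The terms of $U$ are martingale differences bounded by $2$. By reversibility, $U'$ has the same law as $U$. Moreover,

$$U-U'=2(\xi_{t+r}-\xi_t)+h(j(t+r))-h(j(t)).$$

Azuma's inequality gives $\|\xi_{t+r}-\xi_t\|_{L^{16}}=O(\sqrt r)$. For $t>2^K$, it follows that

$$\|\xi^k_t-\xi_t\|_{L^{16}}=O(2^{k/2}),\qquad\|\partial\xi^k_t\|_{L^{16}}=2^{-k}\|\xi_t-\xi_{t-2^k}\|_{L^{16}}=O(2^{-k/2}).$$

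The first bound also holds at time $t-1$. If the $k$-th projection moves its argument, then at that time

$$|\xi^k-\xi^{k+1}|>b_k-b_{k+1}=\tfrac d4(2^{1/4}-1)\,2^{-(K-k)/4}.$$

Since $d\ge2^{K/2}$, Markov's inequality for sixteenth moments gives $\Pr(E_k)=O(2^{-4(K-k)})$. By (3) and Cauchy–Schwarz,

$$\mathbb E|\partial Y^0_t|^2=O\Big(\sum_{k\le K}2^{-k}2^{-2(K-k)}\Big)=O(2^{-K})=O(d^{-2}).$$

Hence $\mathbb E|\partial X_t|^2\le C_1d^{-4}$.

For an arbitrary start, draw an independent agent from $\pi$ and let $S$ be the first round in which it is visited. Then $\mathbb E(S-1)\le H$, and the chain observed from round $S$ on is stationary. The increment $\partial X_t$ depends only on $j(t-2^K),\dots,j(t)$. The stationary bound therefore applies at each of the times $S+2^K+u$, for $1\le u\le N$. The $S-1+2^K$ earlier terms are each at most $4$. This proves (b). $\square$

The next result makes StochaLM follow this process. Put $X_0=0$ and define the *cost* of round $t$ as

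$$\gamma_t=(X_t-X_{t-1})^2+4d^{-4}\le8 .$$

Fix $\beta\in(0,1/2]$, a number $\lambda>0$, and integers $R\ge n$ and $T\ge1$. *Epoch* $e\ge1$ consists of rounds $(e-1)R+1,\dots,eR$. A walk $\omega=(j_1,\dots,j_t)$, with $0\le t\le T$, is *admissible* if:

- consecutive agents are distinct and adjacent;
- every completed epoch visits all the agents;
- $\gamma_1+\dots+\gamma_t\le\frac\lambda4\log(1/\beta)$.

Prefixes of admissible walks are admissible.

**Theorem 4.4.** *Put $\eta=\beta/(4d^2)$ and $\alpha=200R/\eta$, and suppose that*

$$8n^2\alpha^2\le\lambda\eta^2,\qquad2n^3T\alpha^2\le\lambda^2\eta^2. \tag{4}$$

*Then there is an instance of (1), in dimension $O(nT^2\log n)$, with the following properties.*

*(a) For $i\ge1$, the cost $f_i$ is quadratic and $d^{-4}$-strongly convex, with $L_i=2\lambda/n+\chi_i^2\lambda/m$. Thus $\kappa=4\lambda$. The regularizer is $1$-strongly convex and has a $(2\lambda/n)$-Lipschitz gradient.*

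*(b) All initial anchors are within distance $\sqrt2$ of $x^*$. After every admissible walk, of length $t$,*

$$\|x_i^{(t)}-x^*\|\ge\beta\quad\text{for all }i\in A\cup B,\qquad\Delta^{(t)}\ge\tfrac12\beta^2\Delta^{(0)}>0. \tag{5}$$

The variable will be $x=(y,z)$. The scalar $y$ follows $\theta X_t$, for a slowly decreasing amplitude $\theta$. The agents of $A$ and $B$ disagree about $y$, which keeps the gap above $\lambda\theta^2$. The small vector $z$ records the walk, so that the regularizer can respond to the history.

*Proof.* Put $\delta=d^{-4}$. Note that $\eta\le1/8$ and $\delta\beta^2=16\eta^2$. Also, (4) implies $\lambda\ge200R/\eta$. All walks below are admissible. A *child* of $\omega$ is an admissible extension $\omega k$ by one agent.

*Step 1: amplitudes.* Along a walk, let $G_e\le8R$ be the total cost of a completed epoch $e$. Set $\theta_0=\theta_1=1$ and $\theta_{e+1}=(1-q_e)\theta_e$, where $q_e\in[0,1/2]$ solves $q_e(1-q_e)=G_e/\lambda$. Then $q_e\le2G_e/\lambda$ and $1-q_e\ge\exp(-4G_e/\lambda)$. Together with admissibility, this gives

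$$\beta\le\theta_e\le1,\qquad0\le\theta_{e-1}-\theta_e\le\frac{16R}\lambda\le\eta,\qquad\lambda\theta_{e+1}(\theta_e-\theta_{e+1})=\theta_e^2G_e. \tag{6}$$

*Step 2: recording the walk.* The space of $z$ is the orthogonal sum of a block $Z_0$ and blocks $Z_{r,k}$, for $1\le r\le T$ and $1\le k\le n$. Agent $k$ *owns* the blocks $Z_{r,k}$. Let $\Pi_k$ be the orthogonal projection onto the blocks that $k$ does not own.

Choose a unit vector $u_\emptyset\in Z_0$. For each walk $\omega$ of length $r$ ending at $k$, choose a unit vector $u_\omega\in Z_{r,k}$, so that vectors of distinct walks have inner product at most $1/2$. Each block needs at most $n^T$ vectors. By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $O(T\log n)$. Define

$$v(\omega)=\alpha u_\omega+\alpha\sum_{\omega'\text{ child of }\omega}u_{\omega'} .$$

This sum has at most $n+1$ terms, and they lie in distinct blocks. Hence

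$$\langle v(\omega),u_{\omega'}\rangle\ \begin{cases}=\alpha&\text{if }\omega'\text{ is }\omega\text{ or a child of }\omega,\\ \le\alpha/2&\text{otherwise.}\end{cases} \tag{7}$$

We split $-v(\omega)$ into shares $w_i(\omega)$, one per agent. For the empty walk, give each term of $-v(\emptyset)$ to an agent that does not own its block. Then set

$$w_k(\omega k)=w_k(\omega)+v(\omega)-v(\omega k),\qquad w_i(\omega k)=w_i(\omega)\quad(i\ne k).$$

Thus $\sum_iw_i=-v$ at all times.

We claim that $w_i$ has norm at most $\alpha$ in every block, and vanishes in the blocks owned by $i$. Along a fixed walk, only one nonzero vector can appear as the $Z_{r,k}$ component of $v$, namely $\alpha u_{(j_1,\dots,j_{r-1},k)}$. It enters at most once, either at initialization or through agent $j_{r-1}\ne k$. It leaves at most once, through $j_r$ if $j_r\ne k$, and through $j_{r+1}\ne k$ otherwise. Entry and exit change the shares with opposite signs, and neither involves agent $k$. Likewise, $\alpha u_\emptyset$ enters at initialization and leaves in round 1. This proves the claim.

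There are at most $2nT$ blocks. The claim and (4) therefore give, for all $\omega,\omega'$ and $i$,

$$\Big\|\frac n\lambda w_i(\omega)\Big\|\le\eta,\qquad\Big|\Big\langle v(\omega'),\frac n\lambda w_i(\omega)\Big\rangle\Big|\le\frac{n(n+1)\alpha^2}\lambda\le\frac{\eta^2}4. \tag{8}$$

*Step 3: local costs and planned iterates.* Define

$$f_i(y,z)=\frac{\lambda\chi_i^2}{2m}(y-\chi_i)^2+\frac\lambda{2n}\|\Pi_iz\|^2+\frac\delta2\|(y,z)\|^2.$$

These costs have the properties stated in (a). For a walk $\omega$ of length $t\ge1$ that ends at agent $k$ in epoch $e$, the planned iterate is

$$x(\omega)=\big(y(\omega),\ \eta u_\omega+\zeta(\omega)\big),\qquad y(\omega)=\theta_eX_t,\qquad\zeta(\omega)=\frac n\lambda w_k(\omega).$$

For the empty walk, use the same formula with $y=0$ and $\zeta=0$.

The planned anchor $x_i(\omega)$ is the planned iterate at the last visit to $i$. Before the first visit, it is $x_i(\emptyset)=(\chi_i,\frac n\lambda w_i(\emptyset))$. Let $y_i(\omega)$ be its first coordinate. By (8), all planned points have $\|z\|\le2\eta$, and so $\|x\|^2\le2$.

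Completed epochs visit every agent. In epoch $e$ we thus have $|y_i|\le\theta_{e-1}$ for all $i$. For $i\in A\cup B$, the value $y_i$ changes from $\chi_i\theta_{e-1}$ to $\chi_i\theta_e$ at the first visit of the epoch, and is otherwise constant.

Now $\Pi_iw_i=w_i$, and $\Pi_iu_\omega=0$ when $\omega$ ends at $i$. Also, $w_i$ changes only at visits to $i$. Consequently,

$$s(\omega):=-\sum_i\nabla f_i(x_i(\omega))=\big(\sigma(\omega),v(\omega)\big)-\delta\sum_ix_i(\omega),\qquad\sigma(\omega)=-\frac\lambda m\sum_{i\in A\cup B}y_i(\omega). \tag{9}$$

By (6), $|\sigma|\le\lambda(\theta_{e-1}-\theta_e)\le16R$. We seek a regularizer with $\nabla f_0(x(\omega))=s(\omega)$ for every $\omega$.

*Step 4: values of the conjugate.* Let $\omega_r$ be the prefix of $\omega$ of length $r$, and let $e(r)$ be the epoch of round $r$. The intended value of $f_0^*(s(\omega))$ is

$$W(\omega)=40R+\sum_{r=1}^t\Big[\big(\sigma(\omega_r)-\sigma(\omega_{r-1})\big)y(\omega_r)-2\theta_{e(r)}^2\gamma_r\Big]-\frac\delta2\sum_i\|x_i(\omega)\|^2 .$$

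The first term in the bracket equals $\frac\lambda m\theta_e(\theta_{e-1}-\theta_e)\ge0$ at the first visit in epoch $e$ to each agent of $A\cup B$. It vanishes in all other rounds, and throughout epoch 1.

By (6), these terms add up to $2\theta_e^2G_e$ over a completed epoch $e+1$. They therefore cancel the negative terms of epoch $e$ exactly. At most two epochs remain uncancelled, so the sum over $r$ lies in $[-32R,0]$. Since $n\le R$,

$$7R\le W(\omega)\le40R. \tag{10}$$

*Step 5: the regularizer.* Add one more index $\star$, for which $x$, $s$, $W$, $\sigma$, $v$ and all the $x_i$ are zero. For distinct indices $\omega,\omega'$, mark the quantities at $\omega'$ with primes. We claim that

$$\Gamma:=W-W'+\langle s'-s,x'\rangle\ \ge\ \tfrac12\|x'-x\|^2+\eta^2. \tag{11}$$

The right side is always at most $5$. There are three cases.

First, if $\omega'=\star$, then $\Gamma=W\ge7R\ge5$.

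Second, suppose that $\omega'$ is a walk but not a child of $\omega$. This includes $\omega=\star$. By (9),

$$\langle s'-s,x'\rangle=(\sigma'-\sigma)y'+\eta\langle v'-v,u_{\omega'}\rangle+\langle v'-v,\zeta'\rangle-\delta\sum_i\langle x_i'-x_i,x'\rangle. \tag{12}$$

By (7), the second term is at least $\alpha\eta/2=100R$. Using (8), (10) and the bounds of Step 3,

$$\Gamma\ge-40R-32R+100R-1-4R\ge5 .$$

Third, suppose that $\omega'=\omega k$ has length $t$ and ends in epoch $e$. The second term of (12) now vanishes, by (7). The first cancels against the same term in $W'$. Only the anchor of $k$ changes, from $x_k$ to $x'$. Hence

$$\Gamma=2\theta_e^2\gamma_t-\frac\delta2\|x'-x_k\|^2+\langle v'-v,\zeta'\rangle .$$

Since $\eta\le\theta_e/4$, we have $\|x'-x_k\|^2\le(2\theta_e+\eta)^2+16\eta^2\le8\theta_e^2$. Using (8) and $\delta\theta_e^2\ge16\eta^2$,

$$\Gamma\ge2\theta_e^2(X_t-X_{t-1})^2+4\delta\theta_e^2-\tfrac12\eta^2\ge2\theta_e^2(X_t-X_{t-1})^2+63\eta^2 .$$

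On the other hand,

$$\tfrac12\|x'-x\|^2\le\tfrac12\big(\theta_e|X_t-X_{t-1}|+\eta\big)^2+8\eta^2\le\theta_e^2(X_t-X_{t-1})^2+9\eta^2 .$$

This proves (11).

We now use the following result [8, Corollary 1]. Given finitely many triples $(x,g,\psi)$, there is a convex function with $L$-Lipschitz gradient, taking value $\psi$ and gradient $g$ at each $x$, if and only if every ordered pair of triples satisfies

$$\psi'-\psi-\langle g,x'-x\rangle\ge\frac1{2L}\|g'-g\|^2 .$$

Take $L=\lambda/n$, $g=s-x$ and $\psi=\langle s,x\rangle-W-\frac12\|x\|^2$. The left side equals $\Gamma-\frac12\|x'-x\|^2$, which is at least $\eta^2$ for distinct indices. Furthermore,

$$\|g\|\le\alpha\sqrt{n+1}+16R+\sqrt2\,(n+1)\le2\alpha\sqrt n .$$

The right side is thus at most $8n^2\alpha^2/\lambda\le\eta^2$, and the interpolating function exists. Let $f_0$ be this function plus $\frac12\|\cdot\|^2$. It has the properties in (a), and at every index

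$$\nabla f_0(x)=s,\qquad f_0(x)=\langle s,x\rangle-W .$$

*Step 6: the run of StochaLM.* Start from the anchors $x_i(\emptyset)$. Suppose the anchors after $\omega$ are the planned ones, and let $\omega k$ be a child. By (9),

$$\nabla f_0(x(\omega k))+\nabla f_k(x(\omega k))+\sum_{i\ne k}\nabla f_i(x_i(\omega))=0 .$$

So $x(\omega k)$ is the unique solution of (2). By induction, StochaLM follows the plan along every admissible walk.

The index $\star$ gives $f_0(0)=0$ and $\nabla f_0(0)=0$. Since $\sum_i\chi_i=0$, it follows that $x^*=0$. The bounds on the anchors in (b) now follow from Step 3 and (6). The gap after $\omega$ is

$$\Delta=W+\sum_i\big(f_i(0)-\hat f_i(0)\big)=W+\sum_i\Big(\frac{\lambda\chi_i^2}{2m}y_i^2+\frac n{2\lambda}\|w_i\|^2+\frac\delta2\|x_i\|^2\Big).$$

This is always at least $\lambda\beta^2$. For the empty walk, it equals $40R+\lambda+\frac n{2\lambda}\|v(\emptyset)\|^2\le2\lambda$. This proves (5).

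It remains to obtain the prescribed initialization. For each $i$, subtract the linear function $\langle\nabla f_i(x_i(\emptyset)),\cdot\rangle$ from $f_i$ and add it to $f_0$. This preserves $F$, the models, the subproblems and property (a). It also makes $x_i(\emptyset)$ the unique minimizer of $f_i$. $\square$

Theorems 4.3 and 4.4 together give our main result.

**Theorem 4.5.** *There are absolute constants $c,C>0$ such that the following holds for every connected network and all $A,B$ as above. Let $H\ge n$, $\beta\in(0,1/2]$ and $\kappa\ge C(H/\beta)^{18}$. Then there is one instance of (1), as in Theorem 4.4(a), with condition number $\kappa$ and dimension polynomial in $\kappa$, such that:*

*(a) for every route satisfying Assumption 2, with probability at least $3/4$, the bounds (5) hold for all $t\le c\,\kappa d^2\log(1/\beta)$;*

*(b) for every reversible chain satisfying Assumption 2, with probability at least $1/2$, they hold for all $t\le c\,\kappa d^4\log(1/\beta)$.*

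*Proof.* Take

$$\lambda=\kappa/4,\qquad T=\lceil\kappa d^4\log(1/\beta)\rceil,\qquad R=\lceil2H\rceil\,\lceil\log_2(4nT)\rceil .$$

Since $d\le n\le H$, we have $T\le\kappa^2$ and $R=O(H\log\kappa)$. Therefore

$$(n\alpha/\eta)^2=O(H^{12}\beta^{-4}\log^2\kappa),\qquad nT/\lambda=O(H^5/\beta).$$

Both conditions in (4) hold once $\kappa$ exceeds a constant multiple of $H^{17}\beta^{-5}\log^2\kappa$. This is the case for large $C$, because $H^{17}\beta^{-5}\le(\kappa/C)^{17/18}$. We use the instance of Theorem 4.4.

Delete from the route every round in which the token stays put. Such rounds do not change the iterates, so it suffices to treat the shortened route. This route still satisfies Assumption 2, since the assumption extends to stopping times and deletion cannot lengthen a wait. A reversible chain stays reversible, since we only remove the loops from its weighted graph.

By Markov's inequality, a window of $\lceil2H\rceil$ rounds misses a given agent with conditional probability at most $1/2$. An epoch therefore misses that agent with probability at most $1/(4nT)$. With probability at least $3/4$, every epoch completed by round $T$ visits every agent. On this event, the first $N\le T$ rounds form an admissible walk provided that

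$$\sum_{t\le N}\gamma_t\le\frac\kappa{16}\log(1/\beta). \tag{13}$$

For any route, Theorem 4.3(a) bounds the left side by $1+20N/d^2$. For small $c$ and large $C$, inequality (13) thus holds with $N=\lfloor c\kappa d^2\log(1/\beta)\rfloor$. This proves (a).

For a reversible chain, take $N=\lfloor c\kappa d^4\log(1/\beta)\rfloor$. For small $c$ and large $C$, Theorem 4.3(b) gives

$$\mathbb E\sum_{t\le N}\gamma_t\le1+4(H+d^2)+\frac{(C_1+4)N}{d^4}\le\frac\kappa{64}\log(1/\beta).$$

So (13) fails with probability at most $1/4$. This proves (b). $\square$

Every component of this instance is finite and strongly convex. It therefore satisfies all the assumptions that [1] places on the costs, namely Assumptions 2–5 there.

We finish by matching the bounds. Fix the network, $\kappa$, $H$ and $\varepsilon$. Let $N_{\rm all}$ be the least $t$ with this property: every problem satisfying Assumption 1 with condition number $\kappa$, in any dimension, admits a route satisfying Assumption 2 for which $\mathbb E\Delta^{(t)}\le\varepsilon\Delta^{(0)}$. Define $N_{\rm rev}$ in the same way, allowing only reversible chains.

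**Theorem 4.6.** *There is an absolute constant $C$ such that, on every connected network, if $0<\varepsilon\le1/32$, $H\ge CnD^2$ and $\kappa\ge C(H/\varepsilon)^{18}$, then*

$$N_{\rm all}=\Theta\big(\kappa D^2\log(1/\varepsilon)\big),\qquad N_{\rm rev}=\Theta\big(\kappa D^4\log(1/\varepsilon)\big),$$

*with absolute implied constants.*

*Proof.* The upper bounds follow from Theorem 4.2, since $\kappa\ge n$. For the lower bounds, let $A$ and $B$ be single agents at distance $D$, and apply Theorem 4.5 with $\beta=\sqrt{8\varepsilon}\in[\varepsilon,1/2]$. Throughout the time ranges given there,

$$\mathbb E\Delta^{(t)}\ge\tfrac14\beta^2\Delta^{(0)}=2\varepsilon\Delta^{(0)}.$$

Finally, $\log(1/\beta)\ge\frac15\log(1/\varepsilon)$. $\square$

## 5. Examples

The lower bounds in this section keep the restrictions of Theorem 4.5: routes satisfy Assumption 2, and $\kappa\ge C(H/\varepsilon)^{18}$ with $\varepsilon\le1/32$.

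**The ring.** For $n\ge4$, let $A$ and $B$ be opposite arcs of $\lfloor n/4\rfloor$ agents. Then $d=\Theta(n)$, and every $L_i$ in the hard instance is $\Theta(\kappa/n)$. The lazy simple random walk has mixing and hitting times $\Theta(n^2)$, and all its transition probabilities after $O(n^2)$ steps are $\Omega(1/n)$ [18]. For comparable $L_i$, Theorem 4.1 thus applies with $\tau=O(n^2)$ and constant $a$. With Theorem 4.5, this gives the worst-case complexity

$$\Theta\big(\kappa n^4\log(1/\varepsilon)\big)=\Theta\big(\kappa\,t_{\rm mix}^2\log(1/\varepsilon)\big).$$

In particular, StochaLM has no general guarantee of order $(n+\kappa)\,t_{\rm mix}\log(1/\varepsilon)$, nor one with the hitting time in place of $t_{\rm mix}$.

**The path.** Every irreducible Markov chain on a tree is reversible. On a path, the bound $\Omega(\kappa n^4\log(1/\varepsilon))$ therefore applies to every transition matrix with hitting time at most $H$. A token that sweeps back and forth needs one bit of memory, and visits all agents in any $2n$ consecutive rounds. Theorem 4.1, with $\tau=2n$ and $a=1$, gives it $O(\kappa n^2\log(1/\varepsilon))$ rounds.

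**Omitting updates.** Take the chain of Theorem 4.2(b). In the spirit of [11], perform an update in just one uniformly chosen round of each block of $\tau=24D^2$ rounds, and merely forward the token otherwise. With one update per block, the proof of Theorem 4.1 holds with $1+L_i$ in place of $1+\tau L_i$. This variant needs only $O((n+\kappa)D^2\log(1/\varepsilon))$ rounds. On the instance used for Theorem 4.6, it improves on StochaLM with the same chain by a factor $\Omega(D^2)$. Its block length, however, is a global parameter of the kind StochaLM was designed to avoid.

## 6. Conclusions

For smooth local costs, bounded expected waiting times and sufficiently large condition numbers, the diameter determines how fast routing can make StochaLM in the worst case. The best route pays $D^2$, and the best reversible chain pays $D^4$.

The example has limits. Its dimension is large, and we have not optimized the threshold on $\kappa$. Its regularizer is built for the purpose, so we claim no such lower bound for ridge or elastic-net regularization. Nor does it cover the variant in [1] that first moves a fixed fraction of $f_0$ into the local costs. Whether that redistribution lowers the exponent of $D$ is a natural next question.

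## References

[1] I. Almeida, J. Xavier, StochaLM: a stochastic alternate linearization method for distributed optimization, arXiv:2004.11432.

[2] B. Johansson, M. Rabi, M. Johansson, A randomized incremental subgradient method for distributed optimization in networked systems, SIAM J. Optim. 20 (2009).

[3] P. Tseng, Dual coordinate ascent methods for non-strictly convex minimization, Math. Program. 59 (1993).

[4] S. Shalev-Shwartz, T. Zhang, Stochastic dual coordinate ascent methods for regularized loss minimization, J. Mach. Learn. Res. 14 (2013).

[5] R. Sun, Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, Math. Program. 185 (2021); arXiv:1604.07130.

[6] T. Sun, Y. Sun, Y. Xu, W. Yin, Markov chain block coordinate descent, arXiv:1811.08990.

[7] Y. Drori, M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, Math. Program. 145 (2014).

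[8] A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017); arXiv:1502.05666.

[9] R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte, Optimal complexity and certification of Bregman first-order methods, arXiv:1911.08510.

[10] M. Even, Stochastic gradient descent under Markovian sampling schemes, ICML 2023; arXiv:2302.14428.

[11] H. Hendrikx, A principled framework for the design and analysis of token algorithms, arXiv:2205.15015.

[12] W. Powell, H. Lyu, Stochastic optimization with arbitrary recurrent data sampling, ICML 2024; arXiv:2401.07694.

[13] P. Diaconis, S. Holmes, R. M. Neal, Analysis of a nonreversible Markov chain sampler, Ann. Appl. Probab. 10 (2000).

[14] K. Jung, D. Shah, J. Shin, Distributed averaging via lifted Markov chains, arXiv:0908.4073.

[15] S. Olesker-Taylor, L. Zanetti, Geometric bounds on the fastest mixing Markov chain, ITCS 2022.

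[16] T. J. Lyons, W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Astérisque 157–158 (1988).

[17] A. Naor, Y. Peres, O. Schramm, S. Sheffield, Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces, Duke Math. J. 134 (2006).

[18] D. A. Levin, Y. Peres, Markov Chains and Mixing Times, 2nd ed., American Mathematical Society, 2017.
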